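# Cone-constrained eigenvalue problems: two short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** Pinto da Costa and Seeger proved that if the iterates of their scaling-and-projection algorithm converge, and the scaling factors tend to a positive number, then the limit solves the cone-constrained eigenvalue problem. We derive this theorem from the definition of a nearest point and the Pythagorean theorem. A separate argument shows that, for convergent iterates, it is enough for the scaling factors to have an infinite sum, and that this condition cannot be weakened. We also give a short proof of the same authors' upper bound on the number of Pareto eigenvalues of a real matrix of order $n\ge 2$. It inspects one row of the matrix and improves their bound for large $n$.

**Keywords** Complementarity conditions · Pareto spectrum · Projection algorithms · Convex cones

## 1 Introduction

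This note revisits two results of Pinto da Costa and Seeger [7] on eigenvalues under a conic constraint. We work in $\mathbb R^n$ with its usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The data are real $n\times n$ matrices $A,B$ and a closed convex cone $K\neq\{0\}$, subject to the standing assumption

$$\langle x,Bx\rangle\neq0\quad\forall x\in K\setminus\{0\}.\tag{1}$$

We write $K^+=\{y:\langle y,x\rangle\ge0\ \ \forall x\in K\}$ for the dual cone and $\Pi_K[z]$ for the point of $K$ nearest to $z$.

**Problem 1** Find $\lambda\in\mathbb R$ and $x\neq0$ such that

$$K\ni x\perp(Ax-\lambda Bx)\in K^+.$$

The one statement labelled as a theorem in [7] concerns the Scaling-and-Projection Algorithm (SPA). It says that a convergent run, with scaling factors tending to a positive number, leads to a solution of Problem 1. The original proof passes to the limit inside $\Pi_K$, which leaves an unknown normalization constant. It then uses Moreau's decomposition theorem [5] to identify that constant and to recover dual feasibility. The SPA is studied further in [6]. Ling, He and Qi [4, Theorem 5.1] state a version for tensors and refer to the matrix case for the proof.

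Our proof (Theorem 2) compares a distance to a line with a distance to $K$. The normalization constant never appears, and neither Moreau's theorem nor the continuity of $\Pi_K$ is needed.

The central estimate in the theoretical part of [7] bounds the number of eigenvalues when $K=\mathbb R^n_+$ and $B$ is the identity. The upper bound is obtained there by classifying $2\times2$ submatrices, arranging the negative entries in the most favorable way, and minimizing over two integer parameters. Our proof (Theorem 1) needs only the signs in a row with largest diagonal entry.

The two theorems are independent, and their proofs use no result from the papers cited.

## 2 The Pareto eigenvalue problem

When $K=\mathbb R^n_+$ and $B$ is the identity, the numbers $\lambda$ solving Problem 1 are the *Pareto eigenvalues* of $A$. The *Pareto capacity* $\pi_n$ is the largest number of distinct Pareto eigenvalues of a real matrix of order $n$. For $n\ge2$, the estimate in [7, Propositions 3 and 7, formula (37)] reads

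$$2^n-1\le\pi_n\le q_n,\tag{2}$$

where

$$q_n=n2^{n-1}-\binom n2+\max_{0\le p\le n-1}\Big\{np-p2^{p-1}-\frac{p(p+1)}2\Big\}.$$

In [7] the maximum is written as a discrete Fenchel conjugate and is taken over $1\le p\le n-1$. Admitting $p=0$ changes nothing, since $p=0$ gives $0$ and $p=1$ gives $n-2$.

### 2.1 Counting by supports

We begin with Seeger's count [8]. For a nonempty set $J\subset\{1,\dots,n\}$, let $A^J$ be the corresponding principal submatrix. Say that $J$ *produces* $\lambda$ if there are positive numbers $\xi_j$, $j\in J$, such that

$$\sum_{j\in J}A_{ij}\xi_j=\lambda\xi_i\quad\forall i\in J,\tag{3}$$

$$\sum_{j\in J}A_{ij}\xi_j\ge0\quad\forall i\notin J.\tag{4}$$

Every Pareto eigenvalue is produced by the support of an associated vector $x$. Indeed, the nonnegative terms $x_i(Ax-\lambda x)_i$ add up to zero, so $Ax-\lambda x$ vanishes on that support.

Let $h(J)$ be the number of values produced by $J$. By (3) these are eigenvalues of $A^J$, so $h(J)\le|J|$. The sizes of the subsets of a $p$-element set add up to $p2^{p-1}$. Hence the number of Pareto eigenvalues of $A$ is at most

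$$\sum_Jh(J)=n2^{n-1}-\sum_J\big(|J|-h(J)\big).\tag{5}$$

We call $|J|-h(J)\ge0$ the *deficit* of $J$.

### 2.2 Bounds for the Pareto capacity

**Theorem 1** *Let $n\ge2$ and*

$$d_n=\min_{0\le p\le n-1}\big\{p2^{p-1}+2^{n-1-p}-1\big\}.$$

*Then $2^n-1\le\pi_n\le n2^{n-1}-d_n\le q_n$. In particular, (2) holds.*

*Proof* Given $A$, choose $k$ such that $A_{kk}$ is a largest diagonal entry. Put

$$N=\{j\ne k:A_{kj}<0\},\qquad P=\{j\neq k:A_{kj}\ge0\},\qquad p=|N|.$$

Consider two disjoint families of index sets.

(a) *$J$ is a nonempty subset of $N$.* Condition (4) fails for $i=k$, so $h(J)=0$. The deficits in this family add up to $p2^{p-1}$.

(b) *$J$ consists of $k$ and a nonempty subset of $P$.* By (3) with $i=k$, every value produced by $J$ is at least $A_{kk}$. If $h(J)=|J|$, these values would be all the eigenvalues of $A^J$. They are distinct and $|J|\ge2$, so their sum would give
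$$\operatorname{tr}A^J>|J|\,A_{kk},$$
contrary to the choice of $k$. Thus each of the $2^{n-1-p}-1$ sets in this family has deficit at least $1$.

The total deficit is therefore at least $d_n$, and (5) gives $\pi_n\le n2^{n-1}-d_n$.

To compare with $q_n$, apply $2^m-1\ge m+\binom m2=\binom{m+1}2$ with $m=n-1-p$:

$$2^{n-1-p}-1\ge\binom{n-p}2=\binom n2-np+\frac{p(p+1)}2.$$

Adding $p2^{p-1}$ and minimizing over $p$ yields $d_n\ge n2^{n-1}-q_n$.

For the lower bound we use the matrix of [7, Proposition 3], credited there to C. Amara: $A=uu^T$ with $u_i=2^{i/2}$. Given a nonempty $J$, let $x$ agree with $u$ on $J$ and vanish elsewhere, and let $\lambda=\langle u,x\rangle=\sum_{i\in J}2^i$. Then $Ax-\lambda x=\lambda(u-x)$ is nonnegative and orthogonal to $x$. By uniqueness of binary expansions, the $2^n-1$ choices of $J$ give distinct Pareto eigenvalues. □

The amount subtracted from $n2^{n-1}$ in $q_n$ is at most $\binom n2$. The amount $d_n$ grows exponentially, since $p2^{p-1}\ge2^p-1$ gives

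$$d_n\ge\min_{0\le p\le n-1}\{2^p+2^{n-1-p}\}-2\ge2^{(n+1)/2}-2.$$

**Table 1** Amounts subtracted from $n2^{n-1}$ by the two upper bounds

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| $n2^{n-1}-q_n$ | 1 | 2 | 4 | 7 | 10 | 14 | 19 | 32 | 148 |
| $d_n$ | 1 | 2 | 4 | 7 | 11 | 19 | 27 | 63 | 3071 |

*Remark 1* The exclusion in (a) is already used in [7]. The closest precedents for (b) are due to Adly: a trace inequality for supports of size three [2, Lemma 4.13], and the use of a row with largest diagonal entry to count supports of size two in order four [2, Lemma 4.5]. See also [1, Theorem 3.3 and Corollary 3.4] for supports of size two in any order. The step taken here is to apply the trace comparison to supports of every size, so that (a) and (b) play against each other within one row.

*Remark 2* Theorem 1 is not sharp in general. Baillon and Seeger [3] proved $\pi_3=9$ (see [1] for an account and another proof), and Adly [2] proved $\pi_4=23$. Seeger and Vicente-Pérez [9] improved the lower bound to $3(2^{n-1}-1)$. We do not reprove these results or the low-order refinements listed in [7, Table 5].

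## 3 The scaling-and-projection algorithm

### 3.1 Description of the method

We return to general $K$ and $B$ satisfying (1). As in [7], a *normalizing function* is a continuous, positively homogeneous function $\phi:K\to\mathbb R$ that is positive on $K\setminus\{0\}$ and for which $K_\phi=\{x\in K:\phi(x)=1\}$ is compact. Note that $0\notin K_\phi$. The maps

$$\lambda(x)=\frac{\langle x,Ax\rangle}{\langle x,Bx\rangle},\qquad y(x)=Ax-\lambda(x)Bx$$

are continuous on $K\setminus\{0\}$, and $y(x)\perp x$. The SPA addresses the normalized form of Problem 1.

**Problem 2** Find $(x,\lambda,y)$ such that

$$y=Ax-\lambda Bx,\qquad K\ni x\perp y\in K^+,\qquad\phi(x)=1.$$

- *Initialization.* Choose $x^0\in K_\phi$.
- *Iteration.* Put $\lambda_t=\lambda(x^t)$ and $y^t=y(x^t)$, choose a scaling factor $s_t>0$, and set

$$z^t=x^t-s_ty^t,\qquad v^t=\Pi_K[z^t],\qquad x^{t+1}=\frac{v^t}{\phi(v^t)}.$$

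The iteration is well defined. Since $\|z^t\|^2=\|x^t\|^2+\|z^t-x^t\|^2$, the point $x^t\in K$ is strictly nearer to $z^t$ than the origin is, and so $v^t\neq0$.

### 3.2 The convergence theorem

The following is [7, Theorem 1].

**Theorem 2** *Assume (1). Suppose that $s_t\to s>0$ and that the SPA iterates $x^t$ converge to $\bar x$. Then $\lambda_t\to\bar\lambda=\lambda(\bar x)$, $y^t\to\bar y=y(\bar x)$, and $(\bar x,\bar\lambda,\bar y)$ solves Problem 2.*

*Proof* Since $K_\phi$ is closed, $\bar x\in K_\phi$. Continuity gives the two limits, and $\bar y\perp\bar x$. It remains to show that $\bar y\in K^+$.

Let $w\in K$. The point $v^t$ lies on the line $\mathbb Rx^{t+1}$, and it is at least as near to $z^t$ as the point $x^t+w\in K$. Hence

$$\operatorname{dist}(z^t,\mathbb Rx^{t+1})\le\|z^t-v^t\|\le\|s_ty^t+w\|.\tag{6}$$

The function $\operatorname{dist}(z,\mathbb Rx)^2=\|z\|^2-\langle z,x\rangle^2/\|x\|^2$ is continuous where $x\ne0$. So the left side of (6) tends to $\operatorname{dist}(\bar x-s\bar y,\mathbb R\bar x)=\|s\bar y\|$. Thus $\|s\bar y\|\le\|s\bar y+w\|$, that is,

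$$0\le2s\langle\bar y,w\rangle+\|w\|^2\quad\forall w\in K.$$

Replace $w$ by $\varepsilon w$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\langle\bar y,w\rangle\ge0$. □

*Remark 3* The last step is the usual first-order argument for nearest points. The simplification lies in (6), which records only the line through $v^t$ and so ignores the normalization. The proof of $\bar y\in K^+$ applies to any continuous residual map satisfying $y(x)\perp x$.

### 3.3 Admissible scaling factors

Theorem 2 excludes, for instance, $s_t=1/(t+1)$. The next result determines which sequences can be allowed. It is not needed above. Its proof uses the weighted averaging familiar from subgradient methods, together with the standard relations [5]

$$\Pi_K[z]-z\in K^+,\qquad\Pi_K[z]-z\perp\Pi_K[z],\tag{7}$$

valid for every closed convex cone $K$ and every $z$.

**Proposition 1** *Let $\{s_t\}_{t\ge0}$ be a sequence of positive numbers.*

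(a) *If $\sum_ts_t=\infty$, then, under (1), the conclusion of Theorem 2 holds whenever the SPA iterates converge.*

(b) *If $\sum_ts_t<\infty$, there is a Pareto eigenvalue problem of order two for which the SPA, suitably initialized, converges to a point that is not a solution.*

*Proof* (a) Again only $\bar y\in K^+$ needs proof. The maps $y(\cdot)$ and $\Pi_K$ are positively homogeneous, so the vectors $x^t/\|x^t\|$ are SPA iterates for $\phi=\|\cdot\|$. We may therefore assume that $\|x^t\|=1$ and $v^t=r_tx^{t+1}$, where $r_t=\|v^t\|$. The two relations in (7) give, respectively,

$$r_t\ge\langle v^t,x^t\rangle\ge\langle z^t,x^t\rangle=1,\qquad r_t=\langle z^t,x^{t+1}\rangle\le1-s_t\langle y^t,x^{t+1}\rangle.$$

Since $\langle y^t,x^{t+1}\rangle\to\langle\bar y,\bar x\rangle=0$, we get $(r_t-1)/s_t\to0$. Consequently,

$$K^+\ni v^t-z^t=x^{t+1}-x^t+s_tg^t,\qquad g^t=y^t+\frac{r_t-1}{s_t}\,x^{t+1}\to\bar y.$$

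Sum over $0\le t\le T$ and divide by $S_T=s_0+\dots+s_T$ to obtain

$$\frac{x^{T+1}-x^0}{S_T}+\frac1{S_T}\sum_{t=0}^Ts_tg^t\in K^+.$$

Because $S_T\to\infty$, the first term tends to $0$ and the second to $\bar y$. As $K^+$ is closed, $\bar y\in K^+$.

(b) Let $S=\sum_ts_t$. Take $K=\mathbb R^2_+$, $B$ the identity, $\phi=\|\cdot\|$, and

$$A=\frac1S\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad x^0=(1,0).$$

If $x^t=(\cos\theta_t,\sin\theta_t)$, then $\lambda_t=0$ and $y^t=S^{-1}(\sin\theta_t,-\cos\theta_t)$. So $z^t$ has polar angle $\theta_t+\arctan(s_t/S)$. These increments add up to at most $1<\pi/2$. By induction, $z^t\in K$ and $\theta_{t+1}=\theta_t+\arctan(s_t/S)$ for every $t$. Hence $\theta_t$ increases to some $\bar\theta\le1$, and the iterates converge. The second component of $\bar y$ is $-S^{-1}\cos\bar\theta<0$, so $\bar y\notin K^+$. □

## 4 Concluding remarks

The convergence theorem of [7] reduces to the distance comparison (6), and the upper bound in (2) reduces to the signs in one row. Two questions are left untouched. First, Theorem 2 and Proposition 1(a) assume that the iterates converge, as does the original theorem, and give no criterion for this to happen. Second, $d_n$ is small compared with $n2^{n-1}$, so Theorem 1 does not determine the order of growth of $\pi_n$.
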